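\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\Zc}{\mathcal{Z}_c}
\newcommand{\Old}{\mathcal{ALCF^P}(\Zc)}
\newcommand{\ALCFP}{\mathcal{ALCFP}(\Zc)}
\newcommand{\New}{\mathcal{ALCHOIQ}^{\mathcal P}_{\mathsf{reg}}(\Zc)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\pc}[1]{\llbracket #1\rrbracket}
\newcommand{\cf}{\mathrel{\#}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\md}{\mathit{mid}}
\newcommand{\hi}{\mathit{hi}}
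\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\cond}{(\bigstar_{\#})}

\begin{document}

\title{Comparing Integers along Regular Paths:\\ Tight Bounds for Safe Extensions of $\ALC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reasoning with general TBoxes in $\ALC$ stays in \Exp{} when objects carry integers that can be compared. The known upper bounds concern local constraints, where the distance between the compared objects is bounded by the input. We extend them to comparisons, by any of $<,\le,=,\ne,\ge,>$, between values at the ends of two \emph{regular} role paths. Our logic also has inverse roles, nominals, role hierarchies, qualified number restrictions and ABoxes, subject to three syntactic safety conditions. These conditions hold for every input in the logic $\Old$ studied by Labai, Ortiz and \v Simkus. Consistency of safe knowledge bases is \Exp-complete if constants are coded in unary. With binary constants it is \TwoExp-complete, and \Exp-complete if no comparison is a universal disequality. In particular, the logic $\ALCFP$, for which a \TwoExp{} upper bound was known, is \Exp-complete with unary and \TwoExp-complete with binary constants. Dropping either of the first two safety conditions causes undecidability, and dropping the third causes \textsc{NExpTime}-hardness.
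\end{abstract}

\section{Introduction}

Concrete domains let a description logic (DL) speak about numbers attached to objects. The integers are among the most natural domains, and they need special techniques because an infinite system of order constraints can be unsolvable even though all its finite parts have solutions. Carapelle and Turhan~\cite{CT} proved that $\Old$, which constrains the integers along role paths of fixed length, is decidable with general TBoxes. Labai, Ortiz and \v Simkus~\cite{LOS} showed that it is in \Exp{} for unary constants. Demri and Quaas~\cite{DQ} developed tree constraint automata that handle binary constants, and Demri and Gu~\cite{DG} obtained \Exp{} for $\mathcal{ALCO}$ with integer constraints on an object and its successors.

All these constraints are local. The logics have no constructor for saying that the serial number of a machine differs from those of all its direct and indirect parts. Even local disequalities were not fully understood. The logic $\ALCFP$ can require that the values at the ends of two role sequences are always different, and \cite{LOS} leaves its complexity between \Exp{} and \TwoExp.

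We add comparisons $\exists R_1x_1,R_2x_2.\theta$ and $\forall R_1x_1,R_2x_2.\theta$ in which $R_1,R_2$ are regular expressions over roles and tests. We also add inverse roles, nominals, role hierarchies, number restrictions and ABoxes. A knowledge base is \emph{safe} if its existential comparisons avoid roles subject to at-most restrictions, its Boolean path constraints have length at most one when inverses or nominals occur, and it does not combine inverses, nominals and at-most restrictions. The paths in universal comparisons are unrestricted. We prove the following.
\begin{itemize}
\item Consistency of safe knowledge bases is in \Exp{} for unary constants. The same holds for binary constants if no comparison is a universal disequality (Theorem~\ref{th:main}). This contains the bounds for $\Old$ and, by a polynomial reduction, the bound of~\cite{DG} for the integers.
\item $\ALCFP$ is \Exp-complete with unary constants and \TwoExp-complete with binary constants (Theorem~\ref{th:alcfp}). So the proviso on disequalities is necessary.
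\item Without the first or the second safety condition, consistency is undecidable (Proposition~\ref{pr:limits}). In particular, the extension of $\mathcal{SHIQ}$ by unrestricted path constraints, proposed for study in~\cite{LOS}, is undecidable.
\end{itemize}

The main difficulty comes from universal disequalities. They can force one value to differ from infinitely many others, so we cannot make them local by copying values into registers. For local constraints, an integer solution is obstructed by arbitrarily long increasing chains between two fixed values. Here it is obstructed by a graph of \emph{infinite chromatic number} between two fixed values. The graphs that arise from tree-like models have bounded rank-width, so a theorem of Dvo\v r\'ak and Kr\'al'~\cite{DK} lets us pass from colourings to cliques. On regular trees, a Ramsey argument turns large cliques into an infinite clique of a special shape. A two-way automaton with polynomially many states can detect that shape. The proofs of two preparatory lemmas are in the appendix.

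\paragraph{Related work}
Our overall plan is that of \cite{LOS}, which goes back to Demri and D'Souza~\cite{DD}: find a necessary condition for embeddability that is sufficient on regular trees, and apply Rabin's theorem. Lemma~\ref{le:colour} generalises the criterion of bounded chains from~\cite{CKL}. For $\omega$-admissible domains, which exclude $(\bZ,<)$, local constraints are combined with nominals and counting in~\cite{BBDK}.

Non-local constraints have mostly been studied outside DLs. They can make temporal logic over $\bZ$ undecidable~\cite{CKL}, and decidable variants for linear time appear in \cite{Car,BP}. Downward XPath with equality and disequality tests is \Exp-complete on finite data trees~\cite{Fig}. Segoufin and Vianu~\cite{SV} consider regular disequality constraints on runs of register automata over an unordered domain, and the idea of analysing such constraints through cliques and colourings occurs there. Our registers for maxima in Appendix~\ref{app:nf} are in the spirit of the extrema constraints of~\cite{TZ}. The synchronisation of several walks in a tree by means of loops is taken from the treatment of PDL with intersection~\cite{GLL}.

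\section{The $\New$ description logic}

We fix countably infinite sets of concept names, role names, individual names and registers. A \emph{role} is a role name $r$ or an inverse $r^-$, and $(r^-)^-=r$.

\begin{definition}[Syntax]
A \emph{constraint} $\Theta$ is a Boolean combination of atoms $S^ix<S^jy$, $S^ix=S^jy$ and $S^ix=z$, where $x,y$ are registers and $z\in\bZ$ is a \emph{constant}. Role expressions and concepts are given by
\begin{align*}
R&::=r\mid C?\mid R;R\mid R\cup R\mid R^*,\\
C&::=\top\mid A\mid\{a\}\mid\neg C\mid C\sqcap C\mid\exists R.C\mid{\ge}n\,r.C\mid\exists P.\pc\Theta\mid\exists R_1x_1,R_2x_2.\theta .
\end{align*}
Here $r$ is a role, $n\ge1$, $\theta\in\{<,\le,=,\ne,\ge,>\}$, and $P$ is a sequence of roles such that $i\le|P|$ for all terms $S^ix$ in $\Theta$. The last two kinds of concepts are \emph{path constraints} and \emph{comparisons}. A \emph{knowledge base} (KB) is a finite set of concept inclusions $C\sqsubseteq D$, role inclusions $r\sqsubseteq s$, and assertions $C(a)$ and $r(a,b)$.
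\end{definition}

We use the abbreviations $\sqcup$, $\forall R.C$ and ${\le}n\,r.C$ as usual. Moreover, $\forall P.\pc\Theta$ stands for $\neg\exists P.\pc{\neg\Theta}$, and $\forall R_1x_1,R_2x_2.\theta$ for $\neg\exists R_1x_1,R_2x_2.\bar\theta$, where $\bar\theta$ is the complement of $\theta$. We write $\epsilon$ both for the empty sequence and for $\top?$.

\begin{definition}[Semantics]
An interpretation $\I$ is an ordinary DL interpretation together with an integer $d.x$ for each element $d$ and register $x$. The test $C?$ denotes the identity on $C^\I$, and the other standard constructors have their usual meaning. An \emph{$r_1\cdots r_m$-path} is a sequence $d_0,\dots,d_m$ with $(d_{i-1},d_i)\in r_i^\I$ for all $i$. An element $d$ satisfies
\begin{itemize}
\item $\exists P.\pc\Theta$ if some $P$-path $d=d_0,\dots,d_{|P|}$ makes $\Theta$ true when $S^ix$ is read as $d_i.x$;
\item $\exists R_1x_1,R_2x_2.\theta$ if there are $(d,e_1)\in R_1^\I$ and $(d,e_2)\in R_2^\I$ with $e_1.x_1\mathrel\theta e_2.x_2$.
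\end{itemize}
A KB is \emph{consistent} if it has a model, finite or infinite.
\end{definition}

\begin{example}\label{ex:clique}
The inclusion
\[
\top\sqsubseteq\exists r.\pc{S^0y=S^1y\wedge S^0z=S^1z\wedge S^0y<S^0x<S^0z}
\]
creates an infinite path whose $x$-values lie between two fixed integers. Adding $\top\sqsubseteq\forall\epsilon x,(r;(r;r)^*)x.{\ne}$ preserves consistency, since two alternating values suffice. Adding $\top\sqsubseteq\forall\epsilon x,(r;r^*)x.{\ne}$ destroys it, although no order between the $x$-values is prescribed.
\end{example}

\paragraph{Safe knowledge bases}
An occurrence of a concept is \emph{positive} if it lies under an even number of negations, and \emph{negative} otherwise. The left-hand side of an inclusion counts as one negation. Positive occurrences of comparisons are \emph{existential} and negative ones are \emph{universal}. A \emph{universal disequality} is a negative occurrence of a concept $\exists R_1x_1,R_2x_2.{=}$. An \emph{at-most restriction on $s$} is a negative occurrence of a concept ${\ge}n\,s.C$.

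Let $\sqsubseteq^*$ be the least preorder on roles that contains the role inclusions of the KB and is closed under inverting both sides. A role $r$ is \emph{counted} if there is an at-most restriction on some $s$ with $r\sqsubseteq^*s$. It is \emph{free} if neither $r$ nor $r^-$ is counted.

\begin{definition}[Safety]
A KB is \emph{safe} if
\begin{enumerate}[label=(S\arabic*)]
\item in existential comparisons, all roles outside of tests are free;
\item if inverse roles or nominals occur, then $|P|\le1$ in all path constraints;
\item inverse roles, nominals and at-most restrictions do not all occur.
\end{enumerate}
\end{definition}

Individual names in assertions do not count as nominals. Satisfiability of an $\Old$ concept $C$ with respect to a TBox is consistency of a safe KB without comparisons: add $C(a)$, and $\top\sqsubseteq{\le}1\,f.\top$ for each functional role $f$. Converse PDL with nominals, global axioms and arbitrary comparisons is safe as well.

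\section{A tight upper bound for consistency}

Let $\K$ be a safe KB. We may assume that it has an individual name. Its size $\|\K\|$ is measured with all numbers in binary. Let $c$ be the largest absolute value of a constant in $\K$, or $0$ if there is none.

\subsection{Normal form and tree-like models}

\begin{definition}[Normal form]
A KB is in \emph{normal form} if its axioms have the following shapes, where $A$, $B$ and all tested concepts are concept names or $\top$:
\begin{enumerate}[label=(N\arabic*)]
\item $r\sqsubseteq s$, $A(a)$, $r(a,b)$, or $\top\sqsubseteq C$ with $C$ a Boolean combination of concept names and nominals;
\item $A\sqsubseteq\exists R.B$ or $A\sqsubseteq\forall R.B$;
\item $A\sqsubseteq{\ge}n\,r.B$ or $A\sqsubseteq{\le}n\,r.B$;
\item $A\sqsubseteq\exists P.\pc\Theta$ or $A\sqsubseteq\forall P.\pc\Theta$;
\item $A\sqsubseteq\exists\epsilon x,Ry.{=}$;
\item $A\sqsubseteq\forall R_1x_1,R_2x_2.{\ne}$.
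\end{enumerate}
\end{definition}

The \emph{span} of an axiom $A\sqsubseteq\forall R_1x_1,R_2x_2.\theta$ is the expression $R_1^-;A?;R_2$, where $R_1^-$ is the converse of $R_1$. The axiom says that $d.x_1\mathrel\theta e.x_2$ for all pairs $(d,e)$ in its span.

\begin{lemma}\label{le:nf}
A safe KB can be converted in polynomial time into an equiconsistent safe KB in normal form with the same $c$. Axioms (N6) arise only from universal disequalities.
\end{lemma}

The proof is in Appendix~\ref{app:nf}. From now on $\K$ is in normal form.

A \emph{decomposition} of an interpretation assigns a set of elements, called a \emph{bag}, to each node of the tree $\{1,2\}^*$. The nodes whose bags contain a given element must form a non-empty connected set, and the ends of every role edge must share a bag. Let $\ell\ge1$ be least such that $|P|\le\ell$ in all axioms (N4), and let $k$ be $\ell+2$ plus the number of individual names in $\K$.

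\begin{lemma}\label{le:tree}
If $\K$ is consistent, it has a model with a decomposition into bags of size at most $k$ such that
\begin{enumerate}[label=(D\arabic*)]
\item every bag contains all named elements;
\item if $P'$ is a contiguous part of the sequence $P$ of an axiom (N4), then the ends of every $P'$-path share a bag;
\item for every axiom (N5), each $d$ in $A$ shares a bag with some $R$-successor $e$ such that $d.x=e.y$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tree}. Finitely many pairwise intersecting subtrees of a tree have a common node. Hence (D2) implies that every $P$-path lies in a single bag.

\subsection{Abstractions and constraint graphs}

We represent decompositions by trees over a finite alphabet. Let $\gamma$ be $2k$ times the number of registers in $\K$. To \emph{clip} an integer means to replace it by the nearest number in $[-c-1,c+1]$.

\begin{definition}[Frames and codes]
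A \emph{frame} consists of
\begin{itemize}
\item an interpretation of the symbols of $\K$ whose elements, called \emph{slots}, are among $1,\dots,2k$, and whose values lie in $[-c-\gamma,c+\gamma]$;
\item a position (root, first child or second child), and a set of slots for each neighbouring node;
\item for each axiom (N3) with number $n$ and each slot, a counter in $[0,n]$.
\end{itemize}
A \emph{code} $T$ labels $\{1,2\}^*$ with frames so that the positions and the slot sets of neighbours are recorded correctly. Adjacent frames must agree on the individual names. On their common slots they must also agree on concept names, roles and clipped values.
\end{definition}

A frame can be written with polynomially many bits in $\|\K\|$. A code defines an interpretation $\I_T$ without register values. Its elements are the pairs of a slot $i$ and a maximal connected set of nodes having slot $i$; the element \emph{occurs} at these nodes. Concept names, roles and individual names are inherited from the frames. By the agreement condition, and ignoring values, each frame is an induced substructure of $\I_T$.

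Fix an axiom (N3) with concepts $A,B$ and role $r$, and let $i$ be a slot that belongs to $A$ in $T(u)$. Write $\nu(u,i)$ for its counter and $\lambda(u,i)$ for the number of its $r$-successors in $B$ within $T(u)$. Put
\[
\sigma(u,i)=\sum_v\bigl(\nu(v,i)+\mathrm{new}(v,i)\bigr).
\]
Here $v$ ranges over the children of $u$ that have slot $i$, and $\mathrm{new}(v,i)$ counts the $r$-successors of $i$ in $B$ within $T(v)$ that are not slots of $T(u)$.

\begin{definition}[Valid code]
A code $T$ is \emph{valid} if the following hold.
\begin{enumerate}[label=(V\arabic*)]
\item Every frame satisfies the axioms (N1) and the universal axioms (N4).
\item $\I_T$ satisfies the axioms (N2).
\item For each axiom (N3) and all $u,i$ as above:
\begin{itemize}
\item in the case ${\le}n$, we have $\nu(u,i)\ge\sigma(u,i)$, and $\nu(u,i)+\lambda(u,i)\le n$ if $u$ is the topmost occurrence of the element;
\item in the case ${\ge}n$, both inequalities hold in reverse, and there is no infinite downward path from $u$ on which $i$ is always present with a positive counter.
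\end{itemize}
\item For $P'$ as in (D2), the ends of every $P'$-path in $\I_T$ occur at a common node.
\item For each existential axiom (N4), every $d\in A^{\I_T}$ satisfies $\exists P.\pc\Theta$ within some frame. For each axiom (N5) and $d\in A^{\I_T}$, some frame contains $d$ and an element $e$ with $(d,e)\in R^{\I_T}$, and gives $d.x$ and $e.y$ the same value.
\end{enumerate}
\end{definition}

Validity leaves open whether the values in the frames fit together globally. Let $Z=[-c,c]\cap\bZ$ if $\K$ has an axiom (N6), and $Z=\{-c,c\}$ otherwise.

\begin{definition}[Constraint graph]
The \emph{cells} of a node $u$ are the numbers in $Z$ and the pairs $(i,x)$ of a slot of $T(u)$ and a register of $\K$. A \emph{vertex} is a pair $a=(u,\alpha)$ of a node and one of its cells. Its local value $\val(a)$ is $\alpha$ if $\alpha\in Z$, and is given by $T(u)$ otherwise. The \emph{constraint graph} has
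\begin{itemize}
\item an edge $a\to b$ whenever $a,b$ have the same node and $\val(a)\le\val(b)$, called \emph{strict} if $\val(a)<\val(b)$;
\item non-strict edges in both directions between vertices $(u,\alpha)$ and $(v,\alpha)$ with $u,v$ adjacent.
\end{itemize}
\end{definition}

Write $a\preceq b$ if there is a path from $a$ to $b$, write $a\prec b$ if there is one with a strict edge, and $a\approx b$ if there is one without strict edges. Then $\approx$ is an equivalence. The \emph{interval} $[a,b]$ consists of the vertices $a'$ with $a\preceq a'\preceq b$.

The \emph{conflict relation} $\cf$ is the least symmetric relation such that $a\cf b$ in each of two cases:
\begin{itemize}
\item $a\prec b$;
\item for some axiom (N6) and some pair $(d,e)$ in its span in $\I_T$, there are vertices $a'\approx a$ and $b'\approx b$ that stand for $d.x_1$ and $e.x_2$.
\end{itemize}
This relation is invariant under $\approx$. A \emph{clique} is a set of pairwise conflicting vertices. An \emph{embedding} of a set of vertices is a map $\kappa$ from it to $\bZ$ such that $a\preceq b$ implies $\kappa(a)\le\kappa(b)$, and $a\cf b$ implies $\kappa(a)\ne\kappa(b)$. We call $T$ \emph{embeddable} if the set of all vertices has an embedding.

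\begin{lemma}\label{le:split}
$\K$ is consistent iff there is a valid embeddable code.
\end{lemma}
\begin{proof}
We start with an observation about any code. Let $d$ occur at $u$ in slot $i$, and let $\nu^*(u,i)$ count the $r$-successors of $d$ in $B$ that occur below $u$ but not at $u$. Such a successor occurs only in the subtree of one child $v$. It shares a frame with $d$, so $d$ occurs at $v$. Thus $\nu^*$ satisfies the equation $\nu=\sigma$. At the topmost occurrence of $d$, the sum $\nu^*+\lambda$ counts all its $r$-successors in $B$.

Suppose $\K$ is consistent, and take the model and decomposition of Lemma~\ref{le:tree}. Assign slots from the root downwards. An element shared with the parent keeps its slot, and a new element gets a slot not used by the parent. In each bag, keep the values in $[-c,c]$ and move the others, preserving their order, to $[c+1,c+\gamma]$ and $[-c-\gamma,-c-1]$. For ${\le}n$ use $\nu^*$ as counter. For ${\ge}n$ choose $n$ witnesses for each element and count only those; these counters vanish below a finite depth. The resulting code is valid, and the true values form an embedding.

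Conversely, let $T$ be valid with embedding $\kappa$. For $z\in Z$, all vertices $(u,z)$ have the same image, which we denote by $\kappa(z)$. Put
\[
\beta(a)=\begin{cases}
\val(a)&\text{if }|\val(a)|\le c,\\
c+\kappa(a)-\kappa(c)&\text{if }\val(a)>c,\\
-c+\kappa(a)-\kappa(-c)&\text{if }\val(a)<-c.
\end{cases}
\]
The second case gives numbers above $c$, and the third gives numbers below $-c$. Vertices that stand for the same $d.x$ have the same clipped value and the same image under $\kappa$. So $\beta$ equips $\I_T$ with register values. On each frame, $\beta$ and $\val$ satisfy the same atoms over the constants of $\K$. Hence (V1), (V2), (V4) and (V5) yield the axioms (N1), (N2), (N4) and (N5).

For ${\le}n$, induction on $h$ shows that $\nu(u,i)$ is at least the number of successors counted by $\nu^*(u,i)$ that first occur within $h$ levels below $u$. So $\nu\ge\nu^*$. For ${\ge}n$, the absence of infinite positive paths gives $\nu\le\nu^*$ by well-founded induction. This proves (N3).

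Finally, if there is an axiom (N6), then $Z$ contains every integer in $[-c,c]$. Therefore $\beta(a)=\beta(b)$ implies $\kappa(a)=\kappa(b)$, and (N6) follows.
\end{proof}

\subsection{Embeddability condition}

We first express the relations above by reachability. A \emph{track graph} with a finite set $S$ of \emph{tracks} assigns to each code $T$ a directed graph on $\{1,2\}^*\times S$. Each edge stays at one node or joins adjacent nodes, and the edges that start or end at $u$ are determined by $T(u)$. Put
\[
M(u,v)=\{(s,t)\in S^2\mid(u,s)\to^*(v,t)\}.
\]
If $w$ lies on the tree path from $u$ to $v$, then every walk from $u$ to $v$ visits $w$. Composing relations from left to right, we get
\begin{equation}\label{eq:comp}
M(u,v)=M(u,w)\circ M(w,v).
\end{equation}

The constraint graph is a track graph whose tracks are the possible cells; a cell that is absent from a node is isolated there. A role expression $R$ also gives a track graph. Its tracks are the pairs of a slot and a state of a finite automaton for $R$. Within a frame we follow the transitions of the automaton. Between adjacent frames we keep the state and follow a common slot.

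Relations given by track graphs are closed under converse, union and composition, by the usual constructions for finite automata. The relation $\prec$ is obtained from two copies of the constraint graph, with the strict edges leading from the first copy to the second. Hence there is a track graph with tracks $\alpha^\rin,\alpha^\rout$ for each cell $\alpha$ such that
\[
a\cf b\quad\text{iff}\quad a^\rin\to^*b^\rout,
\]
where $(u,\alpha)^\rin=(u,\alpha^\rin)$ and $(u,\alpha)^\rout=(u,\alpha^\rout)$. Let $G$ be the disjoint union of this graph, the constraint graph, and their reversals. We write $\bar s$ for the reversed copy of a track $s$. In this subsection, $S$ and $M$ refer to $G$. Note that $|S|$ is polynomial in $\|\K\|+|Z|$.

\begin{definition}[Step]
Let $l,h$ be cells and $q$ a track. An \emph{$(l,h,q)$-step} from a node $w$ to a node $w'$ through a vertex $a$ is given by the conditions
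\begin{gather*}
(w,l)\preceq(w',l),\qquad(w',h)\preceq(w,h),\qquad(w,q)\to^*(w',q),\\
(w,l)\preceq a\preceq(w,h),\qquad(w,q)\to^*a^\rout,\qquad a^\rin\to^*(w',q).
\end{gather*}
\end{definition}

The following condition takes the place of $(\bigstar)$ from \cite{LOS}.
\begin{description}
\item[$\cond$] There are no $l,h,q$ and no infinite sequence of nodes $w_0,w_1,\dots$, possibly with repetitions, with an $(l,h,q)$-step from $w_i$ to $w_{i+1}$ for every $i$.
\end{description}

\begin{lemma}\label{le:nec}
Every embeddable code satisfies $\cond$.
\end{lemma}
\begin{proof}
Suppose there is such a sequence, with steps through $a_0,a_1,\dots$. All $a_i$ lie in $[(w_0,l),(w_0,h)]$. For $i<j$ we have
\[
a_i^\rin\to^*(w_{i+1},q)\to^*(w_j,q)\to^*a_j^\rout,
\]
so $a_i\cf a_j$. An embedding would place infinitely many distinct integers between two fixed ones.
\end{proof}

A code is \emph{regular} if it has finitely many distinct subtrees. We prove the converse of Lemma~\ref{le:nec} for regular codes in three stages. Only the first uses regularity.

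\begin{lemma}\label{le:clique}
If a regular code satisfies $\cond$, then $\cf$ is irreflexive, and in each interval the size of cliques is bounded.
\end{lemma}
\begin{proof}
If $a\cf a$ with $a=(u,\alpha)$, then there is an $(\alpha,\alpha,\alpha^\rout)$-step from $u$ to $u$ through $a$. Repeating it violates $\cond$.

Let the \emph{type} $\tau(u)$ of a node consist of the labelled subtree at $u$ and the relation $M(u,u)$. There are finitely many types. A walk that leaves the subtree at $u$ and later returns does both at $u$, so the excursion can be replaced by a pair from $M(u,u)$. Thus $\tau(u)=\tau(u')$ implies
\begin{equation}\label{eq:type}
M(uy,uy')=M(u'y,u'y')\quad\text{and}\quad\tau(uy)=\tau(u'y)
\end{equation}
for all $y,y'\in\{1,2\}^*$.

Suppose $[a,b]$ contains arbitrarily large finite cliques. There are finitely many nodes and vertices up to any given depth. So there is a node $w_0$, deeper than the nodes of $a$ and $b$, whose subtree contains arbitrarily large cliques of $[a,b]$. Take a large finite clique $X$ of this kind.

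Let $g$ bound the number of cells of a node. Suppose the subtree at $w_i$ contains $n_i>g$ members of $X$. Go to the deepest node whose subtree contains all of them, and let $w_{i+1}$ be a child of it whose subtree contains as many as possible. This subtree contains at least $(n_i-g)/2$ of them, but not all. Choose $a_i=(v_i,\alpha_i)\in X$ in the subtree at $w_i$ and outside the subtree at $w_{i+1}$. By taking $X$ large enough, we obtain arbitrarily long sequences of such pairs $w_i,a_i$.

Colour each pair $i<j$ by
\[
\bigl(\alpha_i,\ \tau(w_i),\ M(w_i,w_j),\ M(v_i,w_j)\bigr).
\]
By Ramsey's theorem, a long enough sequence has six indices whose pairs all have the same colour. Renumber them as $0,\dots,5$, and let $E$ be the common value of $M(w_i,w_j)$. By \eqref{eq:comp}, $E\circ E=E$. Therefore
\begin{equation}\label{eq:idem}
(s,t)\in E\quad\text{implies}\quad(s,p),(p,p),(p,t)\in E\text{ for some }p.
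\end{equation}
Indeed, $(s,t)\in E^{|S|+2}$, some inner track of a witnessing sequence repeats, and $E$ is transitive.

The tree path from $v_0$ to $v_2$ passes through $w_1$ and then $w_2$. Since $a_0\cf a_2$, there are tracks $s,t$ with
\[
a_0^\rin\to^*(w_1,s)\to^*(w_2,t)\to^*a_2^\rout .
\]
Let $q$ be the track that \eqref{eq:idem} gives for $(s,t)$. Then $(w_1,q)\to^*(w_4,q)$ and $(w_1,q)\to^*(w_2,t)\to^*a_2^\rout$. Since $\alpha_2=\alpha_0$ and $M(v_2,w_3)=M(v_0,w_1)$, we also have $a_2^\rin\to^*(w_3,s)\to^*(w_4,q)$.

The tree path from the node of $a$ to $v_2$ also passes through $w_1$ and $w_2$. Applying \eqref{eq:idem} to a walk that witnesses $a\preceq a_2$ gives a cell $l$ with $(w_1,l)\preceq(w_4,l)$ and $(w_1,l)\preceq a_2$. The same argument for $b$, in the reversed constraint graph, gives a cell $h$ with $(w_4,h)\preceq(w_1,h)$ and $a_2\preceq(w_1,h)$.

We have found an $(l,h,q)$-step from $w_1$ to $w_4$ through a vertex in the subtree at $w_1$. Write $w_4=w_1z$. Since $\tau(w_1)=\tau(w_4)$, it follows from \eqref{eq:type} that all nodes $w_1z^i$ have the same type, and that there is an $(l,h,q)$-step from each $w_1z^i$ to $w_1z^{i+1}$. This contradicts $\cond$.
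\end{proof}

The second stage uses rank-width. Place the vertices of a finite graph injectively on the leaves of a tree of maximum degree three. Each tree edge splits the vertices into two sides. The graph has \emph{rank-width} at most $\rho$ if, for some such tree, all the adjacency matrices between two sides have rank at most $\rho$ over $\mathbb F_2$.

\begin{theorem}[Dvo\v r\'ak and Kr\'al', {\cite[Theorem~1]{DK}}]\label{th:dk}
For all $\rho$ and $\omega$ there is a number $N$ such that every finite graph of rank-width at most $\rho$ and clique number at most $\omega$ has a proper colouring with $N$ colours.
\end{theorem}

By a \emph{finite colouring} of a set of vertices we mean a map with finite range that is constant on $\approx$-classes and gives conflicting vertices different colours.

\begin{lemma}\label{le:rank}
If $\cf$ is irreflexive, then every interval with cliques of bounded size has a finite colouring.
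\end{lemma}
\begin{proof}
Replace each node $u$ of $\{1,2\}^*$ by a downward path. Attach the vertices at $u$ as leaves to distinct non-final points of this path, and attach the paths for the two children to its final point. The resulting tree has maximum degree three. For a finite set $Y$ of vertices, take the subtree spanned by $Y$.

For each edge of this subtree, there is a node $u$ that lies on the tree path between the nodes of any two vertices on opposite sides. By \eqref{eq:comp}, the conflicts of a vertex $a$ with the opposite side are determined by the set $\{s\in S\mid a^\rin\to^*(u,s)\}$. So the adjacency matrix has at most $2^{|S|}$ distinct rows, and $(Y,\cf)$ has rank-width at most $2^{|S|}$.

By Theorem~\ref{th:dk}, one number $N$ of colours suffices for all finite subsets of the interval. By compactness (the de Bruijn--Erd\H os theorem), the whole interval has a proper colouring with $N$ colours. Now give each $\approx$-class the colour of one of its members. This colouring is still proper, because $\cf$ is invariant under $\approx$.
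\end{proof}

\begin{lemma}\label{le:colour}
If every interval has a finite colouring, then the code is embeddable.
\end{lemma}
\begin{proof}
Enumerate the vertices as $b_1,b_2,\dots$, and let $C_n=\bigcup_{i,j\le n}[b_i,b_j]$. This set is convex: it contains every vertex that lies between two of its members. Intervals are unions of $\approx$-classes. So, by using disjoint palettes for the finitely many intervals, we obtain a finite colouring $\chi_n\colon C_n\to\{0,\dots,N_n-1\}$.

A $\prec$-chain is a clique, so within $C_n$ it has at most $N_n$ members. Let $H_n(a)$ be the largest size of a $\prec$-chain in $C_n$ that ends in $a$, and put
\[
\kappa_n(a)=N_nH_n(a)+\chi_n(a).
\]
This map is constant on $\approx$-classes and strictly increasing along $\prec$. Conflicting vertices get different residues modulo $N_n$. Thus $\kappa_n$ is an embedding of $C_n$ with finite range.

It remains to show that any embedding $\kappa$ of $C_{n-1}$ with finite range extends to such an embedding of $C_n$. Let $U$ consist of the $a\in C_n\setminus C_{n-1}$ with $b\preceq a$ for some $b\in C_{n-1}$, and let $L$ be the rest of $C_n\setminus C_{n-1}$. By the definition of $U$, no member of $C_{n-1}\cup U$ is $\preceq$ a member of $L$. By convexity, no member of $U$ is $\preceq$ a member of $C_{n-1}$. Extend $\kappa$ by $\kappa_n-D$ on $L$ and by $\kappa_n+D$ on $U$. For large $D$, the image of $L$ lies below that of $C_{n-1}$, which lies below that of $U$. The extension is then an embedding. The union of the successive extensions embeds all vertices.
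\end{proof}

Lemmas~\ref{le:clique}, \ref{le:rank} and \ref{le:colour} together give the converse we need.

\begin{lemma}\label{le:suff}
Every regular code that satisfies $\cond$ is embeddable.
\end{lemma}

The Ramsey numbers and the numbers of colours in these proofs may be huge. They do not affect the running time, since the algorithm only tests $\cond$.

\subsection{A tree automaton for embeddability}

We use two-way alternating parity automata on infinite binary trees. They can move to a neighbour or stay at a node, and can branch existentially and universally. A branch of a run is accepting if it ends successfully, or if the largest priority seen infinitely often is even. Intersection and complement increase the number of states only linearly. We also need the following facts.

\begin{theorem}[Vardi \cite{Var}; Emerson and Jutla \cite{EJ}; Rabin \cite{Rab}]\label{th:aut}
A two-way alternating parity automaton with $n$ states over an alphabet $\Sigma$ can be converted into an equivalent nondeterministic parity tree automaton with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities, in time polynomial in its size and in $2^{\mathrm{poly}(n)}$. Emptiness of a nondeterministic parity tree automaton with $m$ states and $p$ priorities is decidable in time $(m|\Sigma|)^{O(p)}$. If such an automaton accepts some tree, it accepts a regular tree.
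\end{theorem}

\paragraph{Loops and jumps}
Fix a track graph with tracks $S$. We describe two subroutines, following the technique of \cite{GLL}. All their states have priority $1$, so they must terminate in an accepting run.

A \emph{loop test} verifies $(s,t)\in M(u,u)$ at the current node $u$. It succeeds if $s=t$ or if $(u,s)\to(u,t)$ is an edge. Otherwise it has two options. It may guess $p$ and test both $(s,p)$ and $(p,t)$. It may also guess a neighbour $v$ and edges $(u,s)\to(v,s')$ and $(v,t')\to(u,t)$, and test $(s',t')$ at $v$. This is sound. It is complete because a walk from $u$ to $u$ splits at its visits to $u$ into single edges and excursions through one neighbour.

An \emph{$m$-jump} from $(s_1,\dots,s_m)$ to $(t_1,\dots,t_m)$ maintains a tuple of tracks, initially $(s_1,\dots,s_m)$. It may change one component, launching a loop test for that change. It may move to a neighbour, with every component following an edge to that neighbour. It may stop when the tuple is $(t_1,\dots,t_m)$. Started at $u$, it can stop exactly at the nodes $v$ with $(s_i,t_i)\in M(u,v)$ for all $i$. Indeed, each of the $m$ walks crosses the edges of the tree path from $u$ to $v$ in order, and its remaining parts are loops. For fixed $m$, the number of states is polynomial in $|S|$.

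\begin{proposition}\label{pr:aut}
In time $2^{\mathrm{poly}(\|\K\|+|Z|)}$ one can construct a nondeterministic parity tree automaton with $\mathrm{poly}(\|\K\|+|Z|)$ priorities that accepts exactly the valid codes satisfying $\cond$.
\end{proposition}
\begin{proof}
Being a code, (V1), and the inequalities in (V3) are conditions on a node and its children. A nondeterministic automaton with trivial acceptance condition checks them, using frames as states. Its transitions can be computed in exponential time by enumerating the $P$-paths in each frame.

For each remaining condition, we give a two-way automaton with polynomially many states that recognises, on codes, either the condition or its negation. The edges of the track graphs involved can be computed from a frame in polynomial time.

\emph{Conditions (V2), (V3) and (V5).} A $1$-jump in the track graph of $R$ finds a witness for $\exists R.B$ or a counterexample to $\forall R.B$. An infinite path with positive counters can be guessed directly. For (V5), the automaton follows the element for finitely many moves and then inspects the frame. For (N5), it also guesses the slot of $e$ and runs a loop test in the track graph of $R$.

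\emph{Negation of (V4).} Two elements $d,e$ occur at no common node iff there is a simple tree path $u_0,\dots,u_j$ with $j\ge1$ such that $d$ occurs at $u_0$ but not at $u_1$, and $e$ occurs at $u_j$ but not at $u_{j-1}$. This is reachability in a track graph that checks the slot sets on the first and last move, and that remembers the direction of the previous move so as not to undo it. The automaton guesses $u_0$ and makes a $2$-jump, with one component in this graph and one in the graph of $P'$.

\emph{Negation of $\cond$.} The automaton guesses $l,h,q$, walks to a node $w_0$, and then runs in rounds. In a round starting at $w$, it guesses a cell $\alpha$ and tracks $p_1,\dots,p_7$ of $G$. It jumps from $(l,\bar h,q,l,\bar h,q)$ to $(p_1,\dots,p_6)$, arriving at some node $u$. There it splits into two copies.
\begin{itemize}
\item One copy jumps from $(p_1,p_2,p_3,\bar p_7)$ to $(\alpha,\bar\alpha,\alpha^\rout,\overline{\alpha^\rin})$. It succeeds if $\alpha$ is a cell of the node $v$ that it reaches.
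\item The other jumps from $(p_4,p_5,p_6,p_7)$ to $(l,\bar h,q,q)$. It starts the next round at the node $w'$ that it reaches.
\end{itemize}
Concatenating the walks at $u$ gives an $(l,h,q)$-step from $w$ to $w'$ through $(v,\alpha)$. Conversely, every step arises in this way: let $u$ be the node common to the three tree paths between $w$, $w'$ and $v$, and apply \eqref{eq:comp}. The states that start a round get priority $2$, and all others get priority $1$. Each state stores a constant number of tracks.

We complement where necessary, intersect the two-way automata, convert the result by Theorem~\ref{th:aut}, and take the product with the automaton for the local conditions.
\end{proof}

\subsection{Deciding consistency}

\begin{theorem}\label{th:main}
Let $\K$ be a safe $\New$ KB whose constants have absolute value at most $c$. Consistency of $\K$ is decidable in time $2^{\mathrm{poly}(\|\K\|+c)}$, and in time $2^{\mathrm{poly}(\|\K\|)}$ if $\K$ has no universal disequality. Hence consistency of safe KBs is
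\begin{enumerate}
\item \Exp-complete for unary constants;
\item \Exp-complete for binary constants, in the absence of universal disequalities;
\item in \TwoExp{} for binary constants in general.
\end{enumerate}
In all cases, number restrictions may be coded in binary.
\end{theorem}
\begin{proof}
Normalise $\K$ and test the automaton of Proposition~\ref{pr:aut} for emptiness. If $\K$ is consistent, the automaton accepts a code by Lemmas~\ref{le:split} and~\ref{le:nec}. If the automaton accepts a code, it accepts a regular one. That code is embeddable by Lemma~\ref{le:suff}, so $\K$ is consistent by Lemma~\ref{le:split}. The time bounds follow from Theorem~\ref{th:aut}, since $|Z|\le2c+1$ in general and $|Z|\le2$ without universal disequalities. Hardness is inherited from $\ALC$~\cite{Sch}.
\end{proof}

\section{Beyond unary constants and safety}

We now apply Theorem~\ref{th:main} to two logics from the literature, and examine the role of its hypotheses. Both logics allow undefined values. These are simulated by a flag register for each register, which is tested at the end of a path.

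\paragraph{Constraints on several successors}
The logic $\mathcal{ALCO}(\bZ)$ of \cite{DG} has restrictions $Q\,v_1{:}p_1,\dots,v_m{:}p_m.\Theta$, where $Q\in\{\exists,\forall\}$ and each $p_i$ is a register, possibly preceded by one role name. After naming subconcepts, we may assume that they occur only in axioms $A\sqsubseteq Q\ldots$. For $Q=\exists$, we use fresh registers $v_i$ and path constraints of length at most one.

For $Q=\forall$, note that deleting the role edges not needed as witnesses or for assertions leaves a model of polynomial out-degree $D$. At each element of $A$, we require that some $p_i$ has no value, or else that the element is in a fresh concept $A_0$ and all its $p_i$-values are among fresh registers $y_{i,1},\dots,y_{i,D}$. For each $j\le D$, an element of $A_{i-1}$ gets a successor in $A_i$ along a fresh role. This successor copies $v_1,\dots,v_{i-1}$ and all the $y$-registers, and has $v_i=y_{i,j}$. On $A_m$ we require $\Theta$. The original axioms are relativised so that they do not apply to the auxiliary elements.

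The resulting KB is safe, has polynomial size and contains no comparisons. So part~2 of Theorem~\ref{th:main} implies the \Exp{} bound of \cite{DG} for this logic.

\subsection{The logic $\ALCFP$}

As defined in \cite{LOS}, following \cite{Lut}, the logic $\ALCFP$ extends $\ALC$ with functional roles by two kinds of concepts. One tests the value at the end of a sequence of role names for equality or disequality with a constant. The other consists of the comparisons whose two paths are sequences of role names.

\begin{theorem}\label{th:alcfp}
Satisfiability with respect to general TBoxes in $\ALCFP$ is \Exp-complete for unary constants and \TwoExp-complete for binary constants. The lower bounds hold without functional roles. In particular, part~3 of Theorem~\ref{th:main} is tight.
\end{theorem}
\begin{proof}
Tests against constants are path constraints. As in \cite{LOS}, replace each positive occurrence of $\exists P_1x_1,P_2x_2.\theta$ by
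\[
\exists P_1.\pc{S^0z_1=S^{|P_1|}x_1}\sqcap\exists P_2.\pc{S^0z_2=S^{|P_2|}x_2}\sqcap\exists\epsilon.\pc{S^0z_1\mathrel\theta S^0z_2}
\]
with fresh registers $z_1,z_2$. Keep the universal comparisons. The result is safe, which gives both upper bounds.

For \TwoExp-hardness we reduce from acceptance by exponential-space alternating Turing machines~\cite{CKS}. We may assume that all computations halt and stay within $2^n$ cells, with $n$ polynomial in the input, and that each non-halting configuration has two successors. The state is written in the scanned cell. A \emph{window} is a triple $t$ consisting of the contents of a cell and its two neighbours, with a marker beyond the ends of the tape. Let $\delta_i(t)$ be the content of the middle cell in the $i$-th successor configuration.

We first generate the tape positions. Equations and inequalities below refer to the registers of the current element. For $0\le j<n$, take
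\begin{align*}
L_0&\sqsubseteq(\lo=0)\sqcap(\hi=2^n),\qquad L_n\sqsubseteq(\lo<\hi),\\
L_j&\sqsubseteq\exists r.B\sqcap\exists r.\neg B\sqcap\forall r.L_{j+1},\\
L_j&\sqsubseteq\forall\epsilon z,rz'.{=}\qquad\text{for }z\in\{\lo,\md,\hi\},\\
L_{j+1}\sqcap B&\sqsubseteq(\lo=\lo')\sqcap(\hi=\md'),\\
L_{j+1}\sqcap\neg B&\sqsubseteq(\lo=\md')\sqcap(\hi=\hi').
\end{align*}
Induction from $j=n$ down to $0$ gives $\hi-\lo\ge2^{n-j}$ on $L_j$. Equality holds on $L_0$, so every interval below an element of $L_0$ is split exactly in half. Hence the pairs $(\lo,\hi)$ at the ends of its $r^n$-paths are precisely the pairs $(p,p+1)$ with $0\le p<2^n$.

Take a role $s_t$ for each window $t$, and roles $e_1,e_2$. Require that every element of $L_n$ has an $s_t$-successor for some $t$, and that all these successors copy its $\lo$ and $\hi$. On $L_0$ require
\begin{align*}
&\forall\,r^ns_t\,\lo,\ r^ns_{t'}\,\lo.{\ne}&&\text{if }t\ne t',\\
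&\forall\,r^ns_t\,\hi,\ r^ns_{t'}\,\lo.{\ne}&&\text{if $t'$ does not begin with the last two entries of $t$},\\
&\forall\,r^ns_t\,\lo,\ e_ir^ns_{t'}\,\lo.{\ne}&&\text{if the middle entry of $t'$ is not }\delta_i(t).
\end{align*}
Tests against $0$ and $2^n$ enforce the end markers. The first line gives each position a unique window, and the second makes these windows describe a configuration. By the third, each $e_i$-successor in $L_0$ describes the $i$-th successor configuration.

The state can be read off by the concepts $\exists r^n.\exists s_t.\top$. On $L_0$ we forbid rejecting states, require $\exists e_1.L_0\sqcap\exists e_2.L_0$ in universal states, and require $\exists e_1.L_0\sqcup\exists e_2.L_0$ in existential states. The input concept is $L_0\sqcap\forall r^n.C$. Here $C$ tests $\lo$ against the positions of the input word, prescribes the corresponding middle entries, and prescribes blanks elsewhere. A model yields an accepting computation tree. Conversely, an accepting computation tree yields a model, using one full binary tree of depth $n$ for each configuration. The reduction is polynomial when $2^n$ is written in binary.
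\end{proof}

\subsection{Dropping a safety condition}

\begin{proposition}\label{pr:limits}
Let constants be coded in unary. If only (S1) or only (S2) is dropped from the definition of safety, consistency is undecidable. If only (S3) is dropped, it is \textsc{NExpTime}-hard.
\end{proposition}
\begin{proof}
\emph{Without (S1).} Take an instance $(u_1,v_1),\dots,(u_m,v_m)$ of Post's correspondence problem with non-empty words. Make $f$ and $f^-$ functional. Assert that $a$ has no $f$-predecessor and reaches an element without an $f$-successor. Using concept names for letters and automaton states, require that this finite chain spells a word in $(u_1\bar v_1+\dots+u_m\bar v_m)^+$, where bars indicate a second copy of the alphabet.

Along $f$, require that $x$ and $y$ never decrease, that $x$ increases after each unbarred letter, and that $y$ increases after each barred letter. With $U=(f\cup f^-)^*$, add for every letter $b$
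\[
A_b\sqsubseteq\exists\epsilon x,(U;A_{\bar b}?)y.{=},\qquad A_{\bar b}\sqsubseteq\exists\epsilon y,(U;A_b?)x.{=}.
\]
The $x$-values at unbarred letters and the $y$-values at barred letters are strictly increasing enumerations of the same finite set. So the $j$-th unbarred letter equals the $j$-th barred letter, and we have a solution. Conversely, a solution gives a model in which $x$ and $y$ count the preceding unbarred and barred letters.

\emph{Without (S2).} We encode tilings of $\mathbb N^2$. Make $f$ functional, assert $(\exists f.\top)(a)$, and let $P=ff^-$. The $P$-paths connect all pairs of elements that have the same $f$-successor as $a$. Give these elements coordinates $x,y$, next coordinates $x',y'$, and a tile number $t$.

A universal path constraint says that $x$ determines $x'$, that $y$ determines $y'$, and that $(x,y)$ determines $t$. It also says that elements with coordinates $(x',y)$ and $(x,y')$ carry horizontally and vertically matching tiles. Two existential path constraints say that such elements exist. Iterating the two next-coordinate functions from $a$ gives a tiling. Conversely, a tiling gives a model consisting of $\mathbb N^2$ and one common $f$-successor.

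\emph{Without (S3).} The logic contains $\mathcal{ALCOIQ}$, which is \textsc{NExpTime}-hard~\cite{Tob}.
\end{proof}

Role inclusions can give $f^-$ a name. The second reduction therefore shows that $\mathcal{SHIQ}^{\mathcal P}(\Zc)$ is undecidable even if paths consist of at most two role names.

\section{Conclusions}

For safe KBs with unary constants, comparing integers along regular paths is no harder than reasoning in $\ALC$. With binary constants, universal disequalities cost exactly one exponential, and they do so already for paths without iteration. Some intermediate cases remain open. Our undecidability proof for (S1) uses existential \emph{equalities}, and we do not know whether existential comparisons by $<$ or $\ne$ can be allowed along counted roles. It would also be interesting to extend the approach to conjunctive queries and to finite models.

\appendix

\section{Proof of the normal form (Lemma~\ref{le:nf})}\label{app:nf}

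\paragraph{Part I: naming subconcepts}
Introduce a fresh name $X$ for each occurrence of a subconcept $C$, including those inside tests. Let $C'$ be $C$ with its immediate subconcepts replaced by their names. Add $X\sqsubseteq C'$ if the occurrence is positive. If it is negative, add $\bar X\sqsubseteq\neg C'$, where $\bar X$ is a fresh name made equivalent to $\neg X$. Use the names in the original axioms.

A model of the old KB extends to the new one by interpreting $X$ as $C$. Conversely, all constructors other than negation are monotone in their concept arguments. So in a model of the new KB, induction gives $X^\I\subseteq C^\I$ for positive occurrences and $C^\I\subseteq X^\I$ for negative ones, and the old axioms hold. Apart from comparisons, all axioms can now be written in the forms (N1)--(N4).

\paragraph{Part II: existential comparisons}
Replace $A\sqsubseteq\exists R_1x_1,R_2x_2.\theta$ by $A\sqsubseteq\exists\epsilon.\pc{S^0z_1\mathrel\theta S^0z_2}$ and $A\sqsubseteq\exists\epsilon z_i,R_ix_i.{=}$ for $i=1,2$, where $z_1,z_2$ are fresh registers.

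\paragraph{Part III: universal comparisons other than $\ne$}
By splitting equality into two inequalities and swapping sides, it suffices to treat $A\sqsubseteq\forall R_1x_1,R_2x_2.\theta$ with $\theta\in\{<,\le\}$. Take a finite automaton for its span, with one initial state $q_0$, one final state $q_1$, and transitions labelled by roles and tests. For each state $q$, introduce registers $f_q,g_q,m_q$. Write $F_q(d)$ for $d.f_q=0$ and $G_q(d)$ for $d.g_q=0$. Replace the axiom by the following requirements. For all $d$,
\begin{gather*}
F_{q_0}(d),\qquad G_{q_0}(d)\to d.x_1\le d.m_{q_0},\\
G_{q_1}(d),\qquad F_{q_1}(d)\to d.m_{q_1}\mathrel\theta d.x_2 .
\end{gather*}
For each transition from $p$ to $q$ and each pair $(d,e)$ in the extension of its label,
\begin{gather*}
F_p(d)\to F_q(e),\qquad G_q(e)\to G_p(d),\\
F_p(d)\wedge G_q(e)\to d.m_p\le e.m_q .
\end{gather*}
These are universal axioms (N4) with paths of length at most one. For a label $r^-$ we use the role name $r$ and exchange $S^0$ and $S^1$, so no inverse role is introduced.

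Suppose the requirements hold, and consider an accepting run from $d$ to $e$. The flags $F$ and $G$ hold all along it. So the $m$-values along the run do not decrease, and $d.x_1\mathrel\theta e.x_2$ follows.

Conversely, suppose the axiom holds. Let $F_q(d)$ hold iff $(d,q)$ is reachable from some configuration $(d_0,q_0)$. Let $G_q(d)$ hold iff some configuration $(e,q_1)$ is reachable from $(d,q)$. If both hold, the values $d_0.x_1$ for such $d_0$ form a non-empty set of integers bounded above by $e.x_2$. Let $d.m_q$ be its maximum, and put $d.m_q=0$ in the other cases. All requirements are then satisfied. For strict $\theta$, this uses that the maximum is attained.

Each part takes polynomial time and preserves safety. The only new constant is $0$, and no new universal disequality is created. \qed

\section{Proof of the tree-like model property (Lemma~\ref{le:tree})}\label{app:tree}

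Let $\I$ be a model of $\K$, and let $N$ be its set of named elements. We may assume that $\I$ is countable: close $N$ under finitely many witnesses and witnessing walks for each existential or at-least axiom, and take the induced substructure. Put $O=N$ if $\K$ has nominals, and $O=\emptyset$ otherwise. Let $\mathsf{Rol}$ consist of the role names of $\K$, together with their inverses if $\K$ uses inverse roles.

\paragraph{Construction}
We build an interpretation $\J$, a forest on its domain, and a map $\pi$ from $\J$ to $\I$. The roots are the elements of $N$, and $\pi$ is the identity on them. Every element $d$ has the concept names and register values of $\pi(d)$. Each element $d$, once created, is processed in two ways.

First, for each element $e$ of $\I$ we choose a \emph{designated neighbour} $\nb(d,e)$ that $\pi$ maps to $e$:
\begin{enumerate}[label=(\roman*)]
\item if $e\in O$, or if both $d$ and $e$ are in $N$, it is the root $e$;
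\item otherwise, if $\K$ uses inverse roles and $d$ is an ordinary child of an element $p$ with $\pi(p)=e$, it is $p$;
\item otherwise, it is a new element, called an \emph{ordinary child} of $d$.
\end{enumerate}
We add the pair $(d,\nb(d,e))$ to every $r\in\mathsf{Rol}$ with $(\pi(d),e)\in r^\I$.

Second, for each axiom (N5) with $\pi(d)\in A^\I$, choose a witnessing walk $\pi(d)=e_0,e_1,\dots,e_m$ in $\I$. By (S1), its roles $r_1,\dots,r_m$ are free. Put $d_0=d$. For $j\ge1$, let $d_j=e_j$ if $e_j\in O$, and otherwise let $d_j$ be a new element with $\pi(d_j)=e_j$. Add $(d_{j-1},d_j)$ to all roles $s$ with $r_j\sqsubseteq^*s$. In the forest, the new elements of this walk form a chain below $d$, in their order on the walk. We call $d$ their \emph{origin}.

\paragraph{$\J$ is a model}
The map $\pi$ preserves role edges and register values. It preserves and reflects concept names and the nominals of $\K$. Edges are added to sets of roles that are closed upwards under $\sqsubseteq^*$, and the edges between named elements are retained. This gives (N1), (N6), and the universal axioms (N2) and (N4).

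Every walk from $\pi(d)$ along roles of $\mathsf{Rol}$ lifts to a walk from $d$ through designated neighbours. Distinct successors lift to distinct successors. This gives the existential axioms (N2) and (N4), and the at-least restrictions. The added walks give (N5).

It remains to check an at-most restriction on a role $r$. We show that every $r$-successor $d'$ of $d$ equals $\nb(d,\pi(d'))$. Then $\pi$ is injective on these successors, and the restriction is inherited from $\I$. The edge $(d,d')$ cannot come from an added walk, because $r$ is counted and the roles of such walks are free. If it was added because $d'$ is a designated neighbour of $d$, we are done. Otherwise $d$ is a designated neighbour of $d'$, and $r^-\in\mathsf{Rol}$. Then $\K$ uses inverse roles, and (S3) gives $O=\emptyset$. In this situation, being a designated neighbour is symmetric: it relates two roots, or an element and one of its ordinary children. So again $d'=\nb(d,\pi(d'))$.

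\paragraph{The decomposition}
Let the bag of $d$ consist of $N$, the element $d$, its $\ell$ nearest ancestors as far as they exist, and its origin if it has one. Join the roots under a new node with bag $N$. The bags have size at most $k$, and the bags containing a given element form a connected set. Every role edge joins a parent and a child or has an end in $N$, so it lies in a bag. Condition (D1) is immediate. The end of an added walk is $d$, lies in $N$, or has origin $d$, which gives (D3).

For (D2), only the case $|P'|\ge2$ remains. By (S2), there are then no inverse roles or nominals. So every role edge joins two roots or leads from a parent to a child. Hence each path with at most $\ell$ edges lies in the bag of its last element.

Finally, every node has countably many children. Replace each node by an infinite path of nodes with the same bag, and attach its children to distinct nodes of that path. Fill all remaining positions of the binary tree with the bag $N$. \qed

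\end{document}
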